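# How Well Must the Propensity Score Be Known? Sharp Regret Rates for Empirical Welfare Maximization with Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitagawa and Tetenov (2018) showed that, when the propensity score is known, empirical welfare maximization over a class of VC-dimension $v$ has regret of order $\sqrt{v/n}$, and of order $(v/n)^{(1+\alpha)/(2+\alpha)}$ under a margin assumption. They left the sharp rate with an unknown propensity score open. We suppose that the propensity score and the outcome regressions lie in arbitrary classes that can be estimated at given polynomial rates in $L_q$, $2\le q\le\infty$. We find the exact worst-case exponent of the additional regret for every margin coefficient $\alpha$. A balanced version of empirical welfare maximization attains it, and no rule does better. In particular, the known-propensity rates hold for every $\alpha$ if either nuisance component can be estimated in sup-norm polynomially faster than $n^{-1/4}$. The other component may be any measurable function, and the analyst need not know which one it is.

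## 1 Introduction

Many of the data sets used to design targeting rules were not produced by an experiment. Before comparing rules, the analyst must then learn how treatment was allocated or how outcomes depend on covariates. This paper determines how much welfare that preliminary step has to cost.

We work in the framework of Kitagawa and Tetenov (2018, henceforth KT). An observation consists of covariates $X\in\mathcal X$, a treatment $D\in\{0,1\}$ and an outcome $Y=Y_D$. Write $e(x)=P(D=1|X=x)$, $m_d(x)=E[Y_d|X=x]$ and $\tau=m_1-m_0$. Treating the set $G\subset\mathcal X$ yields welfare
$$W(G)=E[m_0(X)]+E[\tau(X)1\{X\in G\}].$$
Given a class $\mathcal G$ of feasible sets, the regret of an estimated rule is
$$\mathrm{Reg}_P(\hat G)=\sup_{G\in\mathcal G}W(G)-E[W(\hat G)].$$

KT's main result is that, for known $e$, empirical welfare maximization (EWM) has regret of the optimal order
$$(v/n)^{\frac{1+\alpha}{2+\alpha}}.\tag{1.1}$$
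Here $\alpha=0$ in their basic model (Theorems 2.1–2.2) and $\alpha>0$ under a margin assumption (Theorems 2.3–2.4). If $e$ or $(m_0,m_1)$ is estimated uniformly at rate $n^{-a}$, their bounds acquire a term $n^{-(1+\alpha)a}$ (Theorems 2.5–2.6, for $\alpha\le1$). They give no lower bound for this case and leave the sharp rate open. Doubly robust scores replace $a$ by $a+b$ when the other component is estimated at rate $n^{-b}$, and so gain nothing when $b=0$.

We assume only that these estimation rates are attainable in $L_q$, with $a\ge b$. We construct a rule whose regret is at most a constant times
$$(v/n)^{\frac{1+\alpha}{2+\alpha}}+n^{-(1+\alpha)\sigma},\tag{1.2}$$
where $\sigma=\sigma(a,b,\alpha,q)$ solves the piecewise linear equation (2.2). We also prove that the second term cannot be improved. The upper bound carries an extra logarithmic factor at the single value $a=1/4$. Up to that factor, the known-propensity rate (1.1) can be guaranteed

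- from sup-norm rates, if and only if $a\ge1/4$ or $a+b\ge1/(2+\alpha)$;
- from $L_2$ rates, if and only if $2a\ge(1+\alpha)/(2+\alpha)$.

The argument has two parts. First, a class that can be learned at every sample size has small finite nets at every resolution, including resolutions much finer than the estimation error in the sample at hand. Second, the welfare scores can be balanced against all these nets simultaneously on every set on which two policies disagree, with a tolerance that shrinks with the set. This localization is what preserves the fast rates.

### 1.1 Related Literature

Athey and Wager (2021) obtain regret of order $\sqrt{v/n}$ with doubly robust scores under a product condition that amounts to $a+b\ge1/2$. Luedtke and Chambaz (2020) and Foster and Syrgkanis (2023) obtain faster rates, again with remainders that are second order in the two nuisance errors. Kallus (2018) learns policies with weights that balance a reproducing kernel class. Bonvini, Kennedy and Keele (2023) study level sets of a Hölder-smooth treatment effect under a margin assumption. We assume no smoothness.

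The closest work concerns scalar parameters. Gu, Yin, Cai and Fan (2026) and Gu (2026) show that empirical balancing against a generic class improves on the product rate, extending ideas of Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Hu and Simchi-Levi (2026) give matching lower bounds in the partially linear model.

Our two corrections, one computed within the sample and one across samples, are adapted from Gu (2026). At $\alpha=0$ our exponent is the one suggested by optimally tuning Gu's bound, and we claim no novelty for it as a rate for a scalar parameter. Our contribution is the balancing localized over a policy class, the resulting exponent for all $\alpha$ and $q$, and its lower bound. That exponent cannot be read off the scalar rate (Remark 2.2).

The lower bound uses mixtures of correlated perturbations of the two nuisance functions, following Robins et al. (2009) and Hu and Simchi-Levi (2026). Theorem 2.3 parallels doubly robust inference (Benkeser et al., 2017; van der Laan, Luedtke and Carone, 2024), which relies on further conditions on the fitted functions. The link between entropy and estimation rates is classical (Yang and Barron, 1999), as is localization under a margin assumption (Massart and Nédélec, 2006).

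## 2 Theoretical Properties of Balanced EWM

### 2.1 Setup and Assumptions

To simplify sample splitting, the data are $3n$ independent observations, $n\ge2$. The first two assumptions are those of KT, with outcomes rescaled.

**Assumption 2.1.**

*(UCF)* $(Y_0,Y_1)\perp D\mid X$.

*(BO)* $Y_0,Y_1\in[0,1]$.

*(SO)* $\kappa\le e\le1-\kappa$ for some $\kappa\in(0,1/2)$.

*(VC)* $\mathcal G$ is countable and has VC-dimension $1\le v<\infty$.

**Assumption 2.2.** For $\alpha=0$ nothing is assumed. For $\alpha>0$:

*(FB)* The set $G^*=\{\tau\ge0\}$ belongs to $\mathcal G$.

*(MA)* For some $\eta>0$, $P_X(|\tau(X)|\le t)\le(t/\eta)^\alpha$ for all $t\ge0$.

Fix $q\in[2,\infty]$ and a family $\mathcal Q$ of covariate distributions, and put $\|g\|=\sup_{Q\in\mathcal Q}\|g\|_{L_q(Q)}$. Let $\mathcal E$ be a class of functions into $[\kappa,1-\kappa]$, and let $\mathcal M_0,\mathcal M_1$ be classes of functions into $[0,1]$. Among the distributions that satisfy Assumption 2.1 and have $P_X\in\mathcal Q$, let $\mathcal P_e$ consist of all those with $e\in\mathcal E$, and $\mathcal P_m$ of all those with $m_0\in\mathcal M_0$ and $m_1\in\mathcal M_1$. Distributions are indexed by these functions, so their versions are fixed.

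We call $\mathcal P_e$ *learnable at rate $r$* if there are estimators $\hat e_N$, based on $N$ observations, such that
$$\sup_{P\in\mathcal P_e}E\|\hat e_N-e\|\le LN^{-r}\qquad\text{for all }N\ge1.$$
For $\mathcal P_m$ we require the same of estimators of $m_0$ and $m_1$. Every class is learnable at rate $0$.

**Condition 2.1.** Let $0<a<1/2$ and $0\le b\le a$. One of the following holds.

*(e)* $\mathcal P_e$ is learnable at rate $a$, and $\mathcal P_m$ at rate $b$.

*(m)* $\mathcal P_m$ is learnable at rate $a$, and $\mathcal P_e$ at rate $b$. The functions in $\mathcal M_0$ and $\mathcal M_1$ take values in $[\kappa,1-\kappa]$.

We call the classes with rate $a$ the *fast* classes. This condition is the counterpart of KT's rate conditions. It differs in using population $L_q$ norms with $q\ge2$, and in requiring that the components of the model vary separately, as they do in KT's Appendix E.

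**Example 2.1.** *(Known propensity score)* Let $\mathcal E=\{e\}$ and leave $\mathcal Q$, $\mathcal M_0$ and $\mathcal M_1$ unrestricted. Then (e) holds with $q=\infty$, $b=0$ and any $a<1/2$.

**Example 2.2.** *(Smoothness)* Let $\mathcal Q$ consist of the densities on $[0,1]^{d_x}$ that lie between two positive constants. A Hölder ball of degree $\beta$ is learnable with $q=\infty$ at every rate below $\beta/(2\beta+d_x)$ (Stone, 1982).

### 2.2 The Balanced EWM Rule

Split the data into folds 0, 1 and 2, each of size $n$. Averages over fold 1 are written $E_n'$, and averages over fold 2 are written $E_n$. Put $\|g\|_n^2=E_n[g^2]+E_n'[g^2]$.

*Pilots.* On fold 0, compute estimates $\bar e\in[\kappa,1-\kappa]$ and $\bar m_d\in[0,1]$ as in Lemma A.1, with an integer $k\ge2+2\alpha$.

*Test functions.* For each fast class $\mathcal F$, with pilot $\bar f$, Lemma A.2 supplies nets $\mathcal N_j\subset\mathcal F$ with at most $\exp(2^j)$ elements. For $j\ge j_0=\lceil(1-2a)\log_2n\rceil$, let $\mathcal T_j$ collect, over the fast classes, all differences $f-f'$ with $f\in\mathcal N_j$ and $f'\in\mathcal N_{j-1}\cup\{\bar f\}$. Define
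$$\mathcal H=\{1_G-1_{G'}:G,G'\in\mathcal G\},\qquad \lambda_j=\frac{16}{\kappa^2}\sqrt{\frac{2^j+v\log(2n+1)}n}.$$
A linear functional $\Lambda$ is *balanced* if
$$|\Lambda(hg)|\le\lambda_j\|hg\|_n\qquad\text{for all }h\in\mathcal H,\ j\ge j_0,\ g\in\mathcal T_j.$$

*Corrections.* Fix an arm $d$. Write $A=1\{D=d\}$, $p=P(D=d|X)$ and $m=m_d$, with pilots $\bar p$ and $\bar m$. For vectors $u,w\in[-\kappa^{-2},\kappa^{-2}]^n$ indexed by fold 2, define
$$\Lambda^e_u(\phi)=E_n[\phi u]-E_n'\Big[\phi\,\frac{A(Y-\bar m)}{\bar p^2}\Big],\qquad \Lambda^m_w(\phi)=E_n\Big[\phi\Big(Aw-\frac A{\bar p}+1\Big)\Big].$$
Under (e), set $w=0$ and let $u$ have the least $\ell_q$ norm among the vectors for which $\Lambda_u^e$ is balanced. Under (m), set $u=0$ and let $w$ have the least $\ell_q$ norm among the vectors for which $\Lambda^m_w$ is balanced. If no vector qualifies, use zero. All ties are broken by a fixed rule. The constraints with $2^j\ge n$ hold automatically by Cauchy–Schwarz, so these are finite convex programs.

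*The rule.* With the scores
$$\Gamma_d=\bar m+\frac{A(Y-\bar m)}{\bar p}-u(A-\bar p)-wA(Y-\bar m),\tag{2.1}$$
the balanced EWM rule is $\hat G_B\in\arg\max_{G\in\mathcal G}E_n[(\Gamma_1-\Gamma_0)1_G]$. It does not use $b$ or $\eta$, and it needs only an upper bound on $\alpha$.

### 2.3 Uniform Rate Optimality

Let $\gamma=\min\{1,2a/(1-2a)\}$, and let $\sigma$ solve
$$\sigma=a_\sigma+b_\sigma+\gamma\Delta,\tag{2.2}$$
where
$$a_\sigma=a-\frac{\alpha\sigma}q,\qquad b_\sigma=\Big(b-\frac{\alpha\sigma}q\Big)_+,\qquad \Delta=\Big(a-\frac{\alpha\sigma}2-b_\sigma\Big)_+.$$
The right side of (2.2) is continuous, nonincreasing in $\sigma$ and positive at zero. Hence there is a unique solution, and it is positive.

To interpret the equation, consider the individuals with $|\tau|\le n^{-\sigma}$, whose mass is of order at most $n^{-\alpha\sigma}$. On a set of that mass the two pilot errors can be as large as $n^{-a_\sigma}$ and $n^{-b_\sigma}$. The usual product bound for doubly robust scores is therefore (2.2) with $\gamma=0$. The term $\gamma\Delta$ is the gain from balancing.

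**Theorem 2.1.** *Suppose Assumption 2.1 and Condition 2.1 hold. For every $P\in\mathcal P_e\cap\mathcal P_m$ that satisfies Assumption 2.2,*
$$\mathrm{Reg}_P(\hat G_B)\le c\Big[(v/n)^{\frac{1+\alpha}{2+\alpha}}+(\ell_nn^{-\sigma})^{1+\alpha}\Big].\tag{2.3}$$
*Here $\ell_n=\log(3n)$ if $a=1/4$, and $\ell_n=1$ otherwise. The constant $c$ depends only on $(\kappa,L,a,b,q,\alpha,\eta,k)$.*

KT's lower bounds show that the first term is unavoidable already in Example 2.1. The next theorem shows the same for the second term, even when the covariate distribution is known.

**Theorem 2.2.** *Let $\mathcal Q$ contain only the uniform distribution on $[0,1]^2$. Let $\mathcal G$ contain the sets $\{x_1\ge y\}$ for $y$ in a countable set specified in the proof, and let $\kappa\le1/4$ and $\eta\le1/8$. For every $(a,b,\alpha,q)$ and each of the cases (e) and (m), there are classes $\mathcal E,\mathcal M_0,\mathcal M_1$, not depending on $n$, that satisfy Condition 2.1 and have the following property. For some $c'>0$, every $n$ and every rule $\hat G$, whether or not it takes values in $\mathcal G$,*
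$$\sup_P\mathrm{Reg}_P(\hat G)\ge c'n^{-(1+\alpha)\sigma},$$
*where the supremum is over those $P\in\mathcal P_e\cap\mathcal P_m$ that satisfy Assumption 2.2.*

**Remark 2.1.** Equation (2.2) can be solved explicitly. If $q=\infty$ or $\alpha=0$, then
$$\sigma=\begin{cases}\max\Big\{a+b,\ \dfrac{4a}{2+\alpha}\Big\},&a\ge1/4,\\[2ex] \max\Big\{a+b,\ \dfrac{a+b-4ab}{1-2a+\alpha a}\Big\},&a\le1/4.\end{cases}$$
If $q=2$, then $(1+\alpha)\sigma\le2a$, with equality for $a\ge1/4$. Comparing $\sigma$ with $1/(2+\alpha)$ gives the two criteria stated in the introduction. The table lists some regret exponents for $b=0$.

| $q$ | $\alpha$ | $a$ | Product bound | Theorem 2.1 | Known $e$ |
|---|---|---|---|---|---|
| $2$ | $0$ | $0.26$ | $0.26$ | $1/2$ | $1/2$ |
| $2$ | $1$ | $1/3$ | $4/9$ | $2/3$ | $2/3$ |
| $\infty$ | $1$ | $0.26$ | $0.52$ | $2/3$ | $2/3$ |
| $\infty$ | $1$ | $1/5$ | $2/5$ | $1/2$ | $2/3$ |

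**Remark 2.2.** One might expect the margin assumption to raise the $\alpha=0$ remainder to the power $1+\alpha$, as it does in KT's bounds. Theorem 2.2 refutes this. In the last row of the table the $\alpha=0$ exponent is $1/3$, so that reasoning predicts $2/3$, whereas the sharp exponent is $1/2$. Confounding can be concentrated on the small group near the margin, where few observations are available for balancing.

**Remark 2.3.** In Example 2.1, Theorem 2.1 recovers the rates of KT's Theorems 2.1 and 2.3. In Example 2.2 it gives (1.1), for every $\alpha\ge0$ and without logarithms, as soon as $\beta>d_x/2$. KT's Corollaries E.1–E.2 reach (1.1), up to logarithms, only for $0<\alpha\le1$ and $\beta\ge d_x/\alpha$.

### 2.4 Unknown Identity of the Correct Model

The analyst may have a model for each component without knowing which one is correct. Let $\hat G_{DB}$ be the rule that treats all three classes as fast and uses both least-norm corrections $u$ and $w$ in (2.1).

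**Theorem 2.3.** *Suppose Assumption 2.1 holds. Let $\mathcal P_e$ and $\mathcal P_m$ both be learnable at a rate $a'>a$, let the functions in $\mathcal M_0$ and $\mathcal M_1$ take values in $[\kappa,1-\kappa]$, and take $k\ge\max\{2+2\alpha,1/(a'-a)\}$. Then $\hat G_{DB}$ satisfies (2.3) with $b=0$ for every $P$ in the union $\mathcal P_e\cup\mathcal P_m$ that satisfies Assumption 2.2.*

In particular, if $q=\infty$ and $a'>1/4$, one rule attains the known-propensity rate whenever either model is correct.

## 3 Conclusion

The welfare guarantees of EWM extend to observational data under conditions on a single nuisance component, and (2.2) gives the exact worst-case price when those conditions fail.

Several questions remain. We have not shown that the logarithm at $a=1/4$ is necessary, and we have not optimized the dependence on $\kappa$. Theorem 2.2 concerns the least favorable classes with given learning rates, so particular classes may permit faster rates. Finally, the nets are exponentially large, and we make no claim of computational efficiency.

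## A Lemmas and Proofs

### A.1 Notation and Basic Lemmas

Positive constants $c,c_0,c_1,\dots$ depend only on the parameters listed in Theorem 2.1, and $c$ may change from line to line. Estimators and their errors are taken to be measurable. Put $s=a/(1-2a)$, so that $\gamma=\min\{1,2s\}$.

At the solution of (2.2),
$$a_\sigma>0,\qquad b_\sigma+\Delta\le a_\sigma,\qquad \sigma\le2a_\sigma,\qquad\Delta\le a-b.\tag{A.1}$$
Indeed, $a_\sigma\le0$ would force $b_\sigma=\Delta=0$ and hence $\sigma\le0$. The second and third claims follow from $b_\sigma+\Delta=\max\{b_\sigma,a-\alpha\sigma/2\}$ and $q\ge2$. The last follows from $b_\sigma\ge b-\alpha\sigma/2$.

The first lemma uses the median device of Nemirovsky and Yudin (1983).

**Lemma A.1.** *If a nuisance function $f$ is learnable at rate $r$, then for each integer $k\ge1$ some estimator satisfies $E\|\bar f-f\|^k\le cn^{-rk}$ uniformly over the model.*

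*Proof.* Errors are at most one after clipping, so we may assume $n\ge2k+1$. Run the given estimator on $2k+1$ disjoint blocks. Select the estimate around which a ball of the smallest radius contains $k+1$ of the estimates.

If $k+1$ estimates are within $x$ of $f$, that radius is at most $2x$ and the selected ball contains one of them. The selected estimate is then within $3x$ of $f$. By Markov's inequality and independence,
$$P(\|\bar f-f\|>3x)\le2^{2k+1}(cn^{-r}/x)^{k+1}.$$
Integrating this tail proves the claim. Clipping to the known range does not increase the error. ∎

**Lemma A.2.** *For each fast class $\mathcal F$ and each $j\ge0$, there is $\mathcal N_j\subset\mathcal F$ with $|\mathcal N_j|\le\exp(2^j)$ such that every $f\in\mathcal F$ is within $c2^{-js}$ of $\mathcal N_j$.*

*Proof.* Let $\epsilon\le1$, and let $f_1,\dots,f_J\in\mathcal F$ lie in a ball of radius $2\epsilon$ and be more than $\epsilon$ apart. Fix $Q\in\mathcal Q$ and let $X\sim Q$. If $\mathcal F=\mathcal E$, let the outcomes be zero and let $D$ be Bernoulli with mean $f_i(X)$. If $\mathcal F=\mathcal M_d$, let $e=1/2$, let $Y_d$ be Bernoulli with mean $f_i(X)$, and hold the other arm fixed. These $J$ distributions belong to the learnable model. Their pairwise Kullback–Leibler divergences are at most $16\epsilon^2/\kappa^2$.

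With $N=\lceil(8L/\epsilon)^{1/a}\rceil$ observations, the estimator identifies $i$ with probability at least $3/4$. Fano's inequality gives
$$\tfrac34\log J\le16N\epsilon^2/\kappa^2+\log2\le c\epsilon^{-1/s}.$$
Thus each ball of radius $2\epsilon$ in $\mathcal F$ is covered by $\exp(c\epsilon^{-1/s})$ balls of radius $\epsilon$ with centers in $\mathcal F$. Starting from radius one and iterating, we cover $\mathcal F$ by $\exp(c2^{l/s})$ balls of radius $2^{-l}$. Take the largest $l$ allowed by the bound $\exp(2^j)$, or a single point if there is none. ∎

Let $X_1,\dots,X_n$ be the covariates of fold 2. Call $\zeta\in\mathbb R^n$ a *noise vector* if its entries are bounded by $c$ and are independent and centered, conditionally on a σ-field that contains these covariates. Under Assumption 2.2 with $\alpha>0$, put $h_G=1_G-1_{G^*}$, so that $-\tau h_G=|\tau h_G|$. Let $R(G)$, $R_n(G)$ and $R_n'(G)$ be the means of $|\tau h_G|$ in the population, in fold 2 and in fold 1.

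**Lemma A.3.** *Let $\zeta$ be a noise vector.*

*(i) $E\sup_{h\in\mathcal H}|E_n[h\zeta]|\le c\sqrt{v/n}$.*

*(ii) Under Assumption 2.2 with $\alpha>0$, each of*
$$\sup_G\{|E_n[h_G\zeta]|-R_n(G)/8\},\qquad \sup_G\{R_n'(G)-2R_n(G)\},\qquad\sup_G\{R(G)-2R_n(G)\}$$
*is nonnegative and has expectation at most $c(v/n)^{(1+\alpha)/(2+\alpha)}$.*

*Proof.* We use two standard facts (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.5). The $L_2(Q)$ covering number of $\mathcal G$ at radius $\epsilon\le1$ is at most $(C/\epsilon)^{Cv}$ for every $Q$, with $C$ universal. The $L_2$ norm of the supremum of the increments of a sub-Gaussian process is at most a constant times its entropy integral. Applied conditionally, these facts give (i).

For (ii), nonnegativity follows by taking $G=G^*$. Condition on the σ-field and take a set $I$ of $N$ indices determined by the covariates. Put
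$$Z_G=\sum_{i\in I}\zeta_ih_G(X_i),\qquad y_G=\sum_{i\in I}|h_G(X_i)|,\qquad S(y)=\sup\{|Z_G|:y_G\le y\}.$$
The same two facts give $E S(y)^2\le cvy\log(3N/y)$ for $0<y\le N$. With $\nu=1/(4+2\alpha)$, it follows that $ES(y)^2\le cvy(N/y)^\nu$ for all $y>0$.

Let $\omega>0$ and $y_l=2^lv/\omega^2$. Splitting according to the size of $y_G$ and using $S-x\le S^2/(4x)$, we obtain
$$E\sup_G(|Z_G|-\omega y_G)\le\omega y_0+\sum_{l\ge0}\frac{ES(y_l)^2}{\omega y_l}\le\frac{cv}\omega\Big[1+\Big(\frac{N\omega^2}v\Big)^\nu\Big].\tag{A.2}$$

Let $t=(v/n)^{1/(2+\alpha)}$. For $j\ge1$, apply (A.2) with $\omega=2^{j-1}t/8$ to the indices with $2^{j-1}t<|\tau(X_i)|\le2^jt$. By (MA), $E[N]\omega^2/v\le c2^{j(2+\alpha)}$. By Jensen's inequality this group contributes at most $c2^{-j/2}v/t$. The indices with $|\tau(X_i)|\le t$ contribute at most $c\sqrt{vnt^\alpha}=cv/t$. Summing and dividing by $n$ gives the first bound, since $v/(nt)=t^{1+\alpha}$.

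For the second bound, write $R_n'-2R_n=\frac32(R_n'-R_n)-\frac12(R_n+R_n')$. Swap the $i$-th observations of the two folds according to independent random signs $\varepsilon_i$. The expected supremum is then at most
$$3E\sup_G\{|E_n[h_G\varepsilon\tau]|-R_n(G)/3\},$$
and the first bound applies. The third bound follows from the second by Jensen's inequality. ∎

For each arm define the ideal corrections
$$u^*=p(m-\bar m)/\bar p^2,\qquad w^*=1/\bar p-1/p.$$
They satisfy $|u^*|\le\kappa^{-2}|m-\bar m|$ and $|w^*|\le\kappa^{-2}|e-\bar e|$.

**Lemma A.4.** *Suppose $\mathcal T_j$ is built from at most three classes. There is an event $\Omega$ of probability at least $1-1/n$ on which, for both arms, $\Lambda^e_{u^*}$ and $\Lambda^m_{w^*}$ are balanced with $\lambda_j/2$ in place of $\lambda_j$.*

*Proof.* Condition on fold 0, and let $\phi=hg$ with $g\in\mathcal T_j$. We have
$$\Lambda^e_{u^*}(\phi)=(E_n-E_n')[\phi u^*]+E_n'\big[\phi\{u^*-A(Y-\bar m)/\bar p^2\}\big],\qquad\Lambda^m_{w^*}(\phi)=E_n[\phi(1-A/p)].$$
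Given the unordered pairs $\{X_i,X_i'\}$ from the two folds, the first of these three averages is a Rademacher average. Its squared coefficients sum to at most $2\kappa^{-4}n\|\phi\|_n^2$. Given all covariates, the other two are averages of independent centered terms whose ranges have length at most $\kappa^{-2}|\phi|$. By Hoeffding's inequality, each of the three exceeds $\lambda_j\|\phi\|_n/4$ in absolute value with conditional probability at most $2\exp(-4\cdot2^j)(2n+1)^{-4v}$.

Under either conditioning, $\|\phi\|_n$ and the traces of $\mathcal H$ on the $2n$ points are fixed. By Sauer's lemma there are at most $(2n+1)^{2v}$ traces. Also $|\mathcal T_j|\le6\exp(2^{j+1})$. A union bound gives a failure probability of at most
$$72(2n+1)^{-2v}\sum_{j\ge1}\exp(-2^{j+1})\le1/n.\qquad∎$$

### A.2 Proofs of Theorems 2.1 and 2.3

**Proof of Theorem 2.1.** Put $t_n=\max\{(v/n)^{1/(2+\alpha)},\ell_nn^{-\sigma}\}$. We show that the regret is at most $ct_n^{1+\alpha}$. The complement of $\Omega$ contributes at most $1/n\le t_n^{1+\alpha}$.

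*Step 1: decomposition of the scores.* For each arm we claim that
$$\Gamma_d=m_d+(\text{at most two noise vectors})+(f-\bar f)z+\varrho,\qquad|\varrho|\le\kappa^{-2}(f-\bar f)^2,\tag{A.3}$$
where $f$ is the fast nuisance function and $z$ is given below.

Under (e), $u$ depends only on folds 0 and 1 and on $X_1,\dots,X_n$. Given these, the scores are independent, with mean
$$m+(p-\bar p)\Big\{\frac{m-\bar m}{\bar p}-u\Big\}=m+(p-\bar p)(u^*-u)-\frac{(p-\bar p)^2(m-\bar m)}{\bar p^2}.$$
So (A.3) holds with $f=e$ and $z=(2d-1)(u^*-u)$.

Under (m),
$$\Gamma_d=m+(A/p-1)(m-\bar m)+A(1/\bar p-w)(Y-m)+(m-\bar m)A(w^*-w).$$
The second term is a noise vector. So is the third, after conditioning also on the treatments of fold 2, because $w$ does not use the outcomes of that fold. So (A.3) holds with $f=m_d$, $z=A(w^*-w)$ and $\varrho=0$.

Let $f^\dagger$ be the other nuisance function for this arm, and let $|\cdot|_q$ be the empirical $L_q$ norm on fold 2. On $\Omega$ the ideal correction is admissible, so the chosen correction is balanced and has no larger norm. Hence, on $\Omega$, for $h\in\mathcal H$ and $g\in\mathcal T_j$,
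$$|E_n[hgz]|\le2\lambda_j\|hg\|_n,\qquad|z|_\infty\le2\kappa^{-2},\qquad|z|_q\le2\kappa^{-2}|f^\dagger-\bar f^\dagger|_q.\tag{A.4}$$

*Step 2: bias on a data-dependent set.* Let
$$K=1+\sum_{\text{arms}}\big(n^a\|f-\bar f\|+n^b\|f^\dagger-\bar f^\dagger\|\big).$$
By Lemma A.1, $EK^{2+2\alpha}\le c$. Write $E_0[\,\cdot\,]=E[\,\cdot\,1_\Omega\mid\text{fold }0]$. For any data-dependent $\hat h\in\mathcal H$, put
$$\vartheta=\max\{E_0\|\hat h\|_n^2,\ t_n^\alpha\},\qquad B=\sum_{\text{arms}}\big|E_n[\hat h\{(f-\bar f)z+\varrho\}]\big|.$$
We claim that
$$E_0B\le c_1K^2t_n\vartheta.\tag{A.5}$$

Let $g$ be a function determined by fold 0. Apply Hölder's inequality to the measure $E_0(E_n+E_n')$, using $\hat h^2\in\{0,1\}$ and $\vartheta\ge n^{-\alpha\sigma}$. This gives
$$E_0\|\hat hg\|_n^2\le2\vartheta^{1-2/q}\|g\|^2\le2\vartheta n^{2\alpha\sigma/q}\|g\|^2.\tag{A.6}$$
In the same way, the two norm bounds in (A.4) give $E_0E_n[\hat h^2z^2]\le cK^2\vartheta n^{-2b_\sigma}$. By Cauchy–Schwarz,
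$$E_0|E_n[\hat hgz]|\le cK\vartheta\,n^{\alpha\sigma/q-b_\sigma}\|g\|.\tag{A.7}$$
If $g\in\mathcal T_j$, then (A.4), (A.6) and $\vartheta\ge t_n^\alpha$ also give
$$E_0|E_n[\hat hgz]|\le c\vartheta\,\lambda_jt_n^{-\alpha/2}n^{\alpha\sigma/q}\|g\|.\tag{A.8}$$

By (A.6) and (A.1), $\varrho$ contributes at most $cK^2\vartheta n^{-2a_\sigma}\le cK^2\vartheta n^{-\sigma}$. If $\Delta=0$, then $\sigma=a_\sigma+b_\sigma$, and (A.7) with $g=f-\bar f$ proves (A.5).

Suppose $\Delta>0$, so that $a-\alpha\sigma/2=b_\sigma+\Delta$. Let $J=\lceil2\Delta\log_2n\rceil$, and let $f_l$ be a point of $\mathcal N_{j_0+l}$ nearest to $f$. Then
$$f-\bar f=\sum_{l=0}^Jg_l+(f-f_J),\qquad g_0=f_0-\bar f,\quad g_l=f_l-f_{l-1}.$$
Here $g_l\in\mathcal T_{j_0+l}$. Lemma A.2 gives $\|g_l\|\le cKn^{-a}2^{-ls}$ and $\|f-f_J\|\le cn^{-a-2s\Delta}$. By (A.7), the term $f-f_J$ contributes at most
$$cK\vartheta n^{-a_\sigma-b_\sigma-2s\Delta}\le cK\vartheta n^{-\sigma}.$$
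By the definitions of $\lambda_j$ and $t_n$,
$$\lambda_{j_0+l}\,t_n^{-\alpha/2}\le c\big(2^{l/2}n^{-b_\sigma-\Delta}+t_n\sqrt{\log(2n+1)}\big).$$
By (A.8), the terms $g_l$ therefore contribute at most
$$cK\vartheta\Big[n^{-a_\sigma-b_\sigma-\Delta}\sum_{l=0}^J2^{l(1/2-s)}+t_nn^{-a_\sigma}\sqrt{\log(2n+1)}\Big].$$
The sum is at most $c\ell_nn^{(1-\gamma)\Delta}$, so the first term in brackets is at most $c\ell_nn^{-\sigma}$. The second is at most $ct_n$, because $a_\sigma>0$. This proves (A.5).

*Step 3: the case $\alpha=0$.* Fix $G\in\mathcal G$ and let $\hat h=1_{\hat G_B}-1_G$. Since $E_n[\hat h(\Gamma_1-\Gamma_0)]\ge0$, (A.3) gives
$$W(G)-W(\hat G_B)\le\sup_{h\in\mathcal H}|E_n[h\tau]-E[h\tau]|+\sum_\zeta\sup_{h\in\mathcal H}|E_n[h\zeta]|+B,$$
where the sum runs over at most four noise vectors. By symmetrization and Lemma A.3(i), the suprema have expectation at most $c\sqrt{v/n}$. Since $\vartheta\le2$, (A.5) gives $E[B1_\Omega]\le ct_n$. These bounds do not depend on $G$, which proves the theorem for $\alpha=0$.

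*Step 4: the case $\alpha>0$.* Let $\hat h=h_{\hat G_B}$ and $\hat R=R_n(\hat G_B)$. Let $S_1$ be the sum, over the noise vectors, of the first supremum in Lemma A.3(ii). Let $S_2$ and $S_3$ be the other two suprema. The optimality of $\hat G_B$ and (A.3) give $\hat R\le\sum_\zeta|E_n[\hat h\zeta]|+B$. Hence
$$\hat R/2\le S_1+B.\tag{A.9}$$

For every $t>0$,
$$\|\hat h\|_n^2\le(3\hat R+S_2)/t+(E_n+E_n')1\{|\tau|\le t\}.$$
Take $t=12c_1K^2t_n$, which is determined by fold 0. By (MA) and (A.5),
$$E_0B\le\frac t{12}\Big[\frac{3E_0\hat R+E_0S_2}t+2\Big(\frac t\eta\Big)^\alpha+t_n^\alpha\Big]\le\frac{E_0\hat R}4+\frac{E_0S_2}{12}+cK^{2+2\alpha}t_n^{1+\alpha}.$$
Insert this in (A.9), move $E_0\hat R/4$ to the left, and average over fold 0. By Lemma A.3(ii), $E[\hat R1_\Omega]\le ct_n^{1+\alpha}$. Finally, $W(G^*)-W(\hat G_B)=R(\hat G_B)\le2\hat R+S_3$. ∎

**Proof of Theorem 2.3.** Let $P\in\mathcal P_e$. By Lemma A.1 and Markov's inequality, $\|\bar e-e\|\le n^{-a}$ except with probability $cn^{-k(a'-a)}\le c/n$. Given such a pilot, the variables $(e-\bar e)^2(X_i)$ lie in $[0,1]$ and have mean at most $n^{-2a}$. By Chernoff's bound, $E_n[(e-\bar e)^2]\le64n^{-2a}$ except with probability $\exp(-62n^{1-2a})\le c/n$. On these events, for every $j\ge j_0$,
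$$|\Lambda^m_0(\phi)-\Lambda^m_{w^*}(\phi)|\le8\kappa^{-2}n^{-a}\|\phi\|_n\le\lambda_j\|\phi\|_n/2.$$
If $\Omega$ also holds, Lemma A.4 shows that $\Lambda^m_0$ is balanced, so $w=0$ in both arms.

Thus, except with probability $c/n$, $\hat G_{DB}$ equals the rule that sets $w=0$ from the start. The proof of Theorem 2.1 under (e) with $b=0$ applies to that rule, since it allows three classes in $\mathcal T_j$ and needs only that $\bar m_d\in[0,1]$. For $P\in\mathcal P_m$, the same argument with $u^*$ in place of $w^*$ shows that $u=0$ except with probability $c/n$, and the proof under (m) applies. ∎

### A.3 Proof of Theorem 2.2

Write $x=(x_1,x_2)$. We construct a finite family of distributions for each $n$ that is a power of two. This suffices, because the minimax regret is nonincreasing in the sample size.

*Step 1: two profiles.* Set $(\Delta_1,\Delta_2)=(\Delta,0)$ if $a\le1/4$, and $(\Delta_1,\Delta_2)=(0,\Delta)$ otherwise. Then $2s\Delta_1+\Delta_2=\gamma\Delta$. Let
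$$\epsilon=1/32,\qquad H=n^{1-2a+2\Delta_1},\qquad t=\epsilon^2n^{-\sigma},\qquad\theta=t^\alpha/2.$$
The countable set in the statement consists of $0$ and these values of $\theta$.

Consider the strips $I_0=\{x_1<\theta\}$, $I_1=\{1/2<x_1\le3/4\}$ and $I_2=\{x_1>3/4\}$. Define
$$\varphi_1=\epsilon\big(n^{-a_\sigma-2s\Delta_1}1_{I_0}+H^{-s}1_{I_1}\big),\qquad\varphi_2=\epsilon\big(n^{-b_\sigma-\Delta_2}1_{I_0}+\sqrt{H/n}\,1_{I_2}\big).$$
The parts on $I_0$ will create confounding. The parts on $I_1$ and $I_2$ will make the classes learnable.

Note that $H^{-s}=n^{-a-2s\Delta_1}$ and $\sqrt{H/n}=n^{-a+\Delta_1}$. By (2.2), (A.1) and $\theta\le n^{-\alpha\sigma}$, both profiles are at most $\epsilon$, and
$$\varphi_1\varphi_2=t1_{I_0},\qquad\|\varphi_1\|\le2\epsilon H^{-s},\qquad\|\varphi_2\|\le2\epsilon n^{-b},\qquad\|\varphi_1+\varphi_2\|_{L_2}\le4\epsilon\sqrt{H/n}.\tag{A.10}$$
The last bound uses $\varphi_1\le\varphi_2$ on $I_0$ and $b_\sigma+\Delta+\alpha\sigma/2\ge a$. In case (e) let $(U,V)=(\varphi_1,\varphi_2)$. In case (m) let $(U,V)=(\varphi_2,\varphi_1)$.

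*Step 2: the distributions.* Let $\tau^\circ=x_1^{1/\alpha}/8$ if $\alpha>0$, and $\tau^\circ=0$ if $\alpha=0$. For each $n$, each $\iota\in\{-1,1\}$ and each $i\le\lceil\exp(2H)\rceil$, take a different binary digit of $x_2$ and code it as a sign $\xi=\xi_{n,\iota,i}$. Given $X$, let $D,Y_0,Y_1$ be independent Bernoulli variables with means
$$e=\frac{1+\iota U\xi}2,\qquad m_0=\frac12+V\xi+\iota UV,\qquad m_1=\frac12+\tau^\circ+V\xi-\iota UV.$$
Let $P^\circ$ be the distribution with $U=V=0$. The classes $\mathcal E,\mathcal M_0,\mathcal M_1$ consist of these functions, over all $(n,\iota,i)$, together with those of $P^\circ$. All values lie in $[1/4,3/4]$.

The treatment effect is $\tau=\tau^\circ-2\iota t1_{I_0}$. On $I_0$ we have $\tau^\circ\le t$, so there $|\tau|\ge t$ and $\tau$ has sign $-\iota$. Everywhere $|\tau|\ge\tau^\circ$, which gives (MA) with $\eta=1/8$ when $\alpha>0$. The first-best set is $\{x_1\ge0\}$ or $\{x_1\ge\theta\}$, so it belongs to $\mathcal G$. The welfare loss of a set $G$ depends on the distribution only through $\iota$, and its two values are nonnegative and sum to at least $t\theta$.

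*Step 3: the sign $\iota$ cannot be detected.* Put $m^\circ=1/2+\tau^\circ$. Since $\xi^2=1$,
$$2em_1=m^\circ+\xi(V+\iota Um^\circ-U^2V),\qquad2(1-e)m_0=\tfrac12+\xi(V-\iota U/2-U^2V).$$
Hence the likelihood ratio of one observation with respect to $P^\circ$ is $1+\xi\psi_\iota(x_1,D,Y)$. The function $\psi_\iota$ does not depend on $i$ and satisfies $|\psi_\iota|\le3(U+V)$.

Under $P^\circ$ the signs are independent of one another and of $(x_1,D,Y)$. The product of the ratios with indices $i$ and $i'$ therefore has mean $1+1\{i=i'\}E\psi_\iota^2$. Let $\bar P_\iota$ be the uniform mixture over $i$ of the laws of the whole sample. By (A.10),
$$\chi^2\big(\bar P_\iota,(P^\circ)^{3n}\big)\le\exp(3nE\psi_\iota^2-2H)\le\exp(432\epsilon^2H-2H)\le\exp(-1).$$
Total variation is at most half the square root of $\chi^2$. The total variation distance between $\bar P_1$ and $\bar P_{-1}$ is thus at most $\exp(-1/2)<2/3$. By Step 2, every rule has regret at least $t\theta/6=c'n^{-(1+\alpha)\sigma}$ under one of the distributions.

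*Step 4: the classes are learnable.* Let $\mathcal F$ be one of the three classes, and let $r\in\{a,b\}$ be its required rate. We may assume $r>0$. Write $\mathcal F=\{f^\circ\}\cup\bigcup_n\mathcal F_n$, and write $H_n$ for $H$. If $\mathcal F$ is fast, put $I=I_1$ and $N_n=H_n^{1+2s}$. Otherwise put $I=I_2$ and $N_n=n$. By construction and (A.10):

- $\log|\mathcal F_n|\le4H_n$, and $\|f-f^\circ\|\le cN_n^{-r}$ for $f\in\mathcal F_n$.
- On $I$, each $f\in\mathcal F_n$ equals $f^\circ\pm z_n\xi$, with its own sign $\xi$. Here $z_n$ is a fixed multiple of $\sqrt{H_n/N_n}$.
- $N_n$ is a positive power of $n$, and $z_n$ is a multiple of a negative power of $n$.

Take $N$ observations from any member of the corresponding model, $\mathcal P_e$ or $\mathcal P_m$, and let $f$ be the true function. Keep the observations with $X\in I$ and, when $\mathcal F=\mathcal M_d$, with $D=d$. The response $T$ is $D$ or $Y$. Let $\hat f$ be the least squares fit among $f^\circ$ and the families with $y_n=N/N_n\ge C$, where $C\ge1$ is a large constant. Put $f^*=f$ if $f$ is a candidate, and $f^*=f^\circ$ otherwise. In both cases $\|f^*-f\|\le cN^{-r}$.

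Suppose that $f\in\mathcal F_{n'}$ is not a candidate. A candidate $g\in\mathcal F_n$ with $z_n<4z_{n'}$ has $N_n\ge cN_{n'}\ge cN$, so selecting it costs at most $cN^{-r}$.

In every other case a candidate $g\ne f^*$ satisfies $|f-f^*|\le|\delta|/4$ on $I$, where $\delta=g-f^*$. On a retained observation, the squared loss of $g$ then exceeds that of $f^*$ by at least $\delta^2/2-2\delta(T-f)$. By Hoeffding's lemma, the exponential of minus half this quantity has conditional mean at most $\exp(-\delta^2/8)$. An observation in $I$ is retained with conditional probability at least $\kappa$. Markov's inequality therefore gives
$$P(\hat f=g)\le\exp\Big(-\frac{\kappa N}{16}\int_I\delta^2\Big)=\exp\Big(-\frac{\kappa N}{64}(z_g^2+z_*^2)\Big).$$
Here $z_g$ and $z_*$ are the amplitudes of $g$ and $f^*$, and the equality uses the orthogonality of the signs. Define $y_g$ and $y_*$ analogously, with $z=y=0$ for $f^\circ$.

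Since $Nz_n^2\ge cy_nH_n$ and $H_n\ge1$, a large $C$ ensures that
$$|\mathcal F_n|\exp(-\kappa Nz_n^2/64)\le\exp(-c_0y_n)$$
for every candidate family. Moreover $\|g-f^*\|\le cN^{-r}(y_g^r+y_*^r)$. Consequently
$$E\|\hat f-f\|\le cN^{-r}\Big[1+\sum_{y\in\{0\}\cup\{y_n:\,y_n\ge C\}}(y^r+y_*^r)\exp\{-c_0(y+y_*)\}\Big].$$
The sum is bounded uniformly in $N$ and $y_*$, because the $y_n$ form a geometric sequence. Thus $\mathcal F$ is learnable at rate $r$, and Condition 2.1 holds. ∎
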